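# The Oracle Cost of Fast Rates in Bandit PAC Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of $N$ hypotheses over $K$ labels can be learned agnostically from $O(\log(N/\delta)/\varepsilon^2)$ labeled examples and one call to an ERM oracle. Erez, Cohen, Koren, Mansour and Moran (2024) attain the same rate under bandit feedback as $\varepsilon\to0$, using $O(K^4\sqrt{\log(N/\delta)})$ calls. We determine how far the number of calls can be reduced. With $q$ calls, the optimal sample complexity is
$$\Theta\left(\Big(1+\frac Kq\Big)\frac{\log(N/\delta)}{\varepsilon^2}\right),$$
provided that $N$ and $1/\varepsilon$ exceed fixed polynomials in $\min\{q,K\}$. Hence $\Theta(K)$ calls are necessary and sufficient for the fast rate, and a constant number of calls gives no asymptotic gain over uniform exploration. For large classes, the lower bound persists when $q$ counts *batches* of polynomially many parallel calls. This holds once $\log N$ is roughly $q^2$, and we show that the exponent $2$ is optimal.

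## 1 Introduction

In bandit multiclass classification (Kakade et al., 2008), a learner guesses one of $K$ labels for each input and is told only whether the guess was right. For example, a system may route support tickets among thousands of teams, with the receiving team simply accepting or rejecting each ticket. Building such a classifier consumes two resources: rounds of feedback, and runs of a training procedure. A training run is commonly modeled as a call to an empirical risk minimization (ERM) oracle for a hypothesis class $\mathcal H$ of size $N$.

With full information the two resources do not compete, since one ERM call attains the optimal agnostic rate $\log(N/\delta)/\varepsilon^2$. With bandit feedback, uniform guessing followed by one ERM call needs $K$ times as many rounds (Daniely et al., 2011). Erez et al. (2024) removed this factor from the leading term. Their algorithm uses $O((K^9+1/\varepsilon^2)\log(N/\delta))$ rounds and $O(K^4\sqrt{\log(N/\delta)})$ oracle calls.

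Later work concentrated on the additive term. Erez and Koren (2025) lowered it to $K^7$, by specializing an algorithm that makes $O(K^5)$ calls. Erez et al. (2026) obtained the nearly optimal rate $\widetilde O((K/\varepsilon+1/\varepsilon^2)\log(N/\delta))$. Their explicit algorithm samples from multiplicative weights over all of $\mathcal H$, and so uses more than ERM access.

These results do not say whether the extra optimization is necessary. Two questions arise:

1. *How many ERM calls does the fast rate require, and what is the best rate with fewer calls?*
2. *Can the calls be made in parallel?*

We answer the first up to constant factors, and the second up to constant factors for large classes.

### 1.1 Summary of contributions

The learners below access $\mathcal H$ only through an exact weighted ERM oracle.

**(i)** A learner making $q$ calls needs $\Omega((K/q)\log(N/\delta)/\varepsilon^2)$ rounds (Theorem 1). It may be improper and randomized, choose arbitrary signed weights, and interleave calls with predictions. The hard distributions have deterministic labels.

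**(ii)** For every $q\le K$, a greedy proper learner makes $q$ calls and uses $O((Kq^2+K/(q\varepsilon^2))\log(N/\delta))$ rounds (Theorem 2). This matches (i) for small $\varepsilon$. At $q=K$ it improves both the number of calls and the additive term of the two oracle-based algorithms above.

**(iii)** A learner whose calls come in $r$ parallel batches needs $\Omega((K/r)\log(N/\delta)/\varepsilon^2)$ rounds when $\log N$ exceeds $r^2$ by logarithmic factors (Theorem 3). The total number of calls enters this condition only through its logarithm. When $\log N\le r^{2-\Omega(1)}$, parallel calls do give a polynomial improvement (Theorem 4).

Thus an ERM-based learner still pays a factor $K$ for bandit feedback, although it can choose how to pay. As $\varepsilon\to0$, its number of calls multiplied by its sample overhead relative to full information is $\Omega(K)$. For large classes, the fast rate requires $\Omega(K)$ training runs *one after another*, even when polynomially many can be run at once.

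The main idea is to hide a good hypothesis behind groups of slightly worse ones. These decoys overfit the learner's queries, so the oracle keeps returning them. Their predictions reveal almost nothing about the labels that the learner ought to explore.

### 1.2 Additional related work

**Bandit feedback.** Exploration distributions with uniformly small variance originate in Dudík et al. (2011) and Agarwal et al. (2014). The latter also lower bound the support size of solutions to their optimization problem, whereas our bounds apply to every oracle-based learner. Our groups of random hypotheses, each using its own pair of labels, follow the lower bounds for bandits with expert advice of Ito (2024) and Chase et al. (2025). There the learner sees all the advice. Here the pairs change with the input and can be discovered only through the oracle. Hanneke et al. (2026) characterize the realizable sample complexity of bandit classification up to logarithmic factors.

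**Oracle and parallel complexity.** Hazan and Koren (2016) and Attias et al. (2026) prove lower bounds for online learning with ERM oracles. For multicalibration, Okoroafor (2026) obtains a sample lower bound by arranging that the oracle never returns a planted function, a principle we also use. Revealing one layer of a random instance per batch is a standard method for parallel lower bounds (Nemirovski, 1994; Balkanski and Singer, 2018; Bubeck et al., 2019; Karbasi and Larsen, 2024). Our task is to enforce this for an exact oracle under arbitrary weights. We know of no earlier lower bound on oracle calls for bandit PAC classification.

## 2 Problem Setup

**Bandit PAC learning.** Let $\mathcal Y=[K]$, let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have at most $N$ members, where $N\ge2$, and let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$. In round $t$, a fresh pair $(x_t,y_t)\sim\mathcal D$ is drawn. The learner sees $x_t$, guesses $\hat y_t$, and observes $\mathbf 1\{\hat y_t=y_t\}$. After $n$ rounds it outputs a function $\hat h:\mathcal X\to\mathcal Y$.

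Write $\operatorname{acc}(h)=\Pr_{\mathcal D}[h(x)=y]$. The output is *$\varepsilon$-optimal* if $\operatorname{acc}(\hat h)\ge\max_{h\in\mathcal H}\operatorname{acc}(h)-\varepsilon$.

**Weighted ERM oracle.** A query is a finitely supported function $w:\mathcal X\times\mathcal Y\to\mathbb R$. The oracle returns an $h\in\mathcal H$ maximizing the score
$$w(h)=\sum_x w(x,h(x)).$$
This is equivalent to the oracle of Erez et al. (2024). The learner knows $\mathcal X,K,N,\varepsilon,\delta$, and it can evaluate returned hypotheses everywhere for free. It has no other access to $\mathcal H$, and its remaining computation is unrestricted.

**Sample complexity.** Let $\mathsf n_q$ be the least $n$ such that, on every finite domain, some learner with $n$ rounds and at most $q$ calls is $\varepsilon$-optimal with probability at least $1-\delta$. The guarantee must hold for all $\mathcal H$, all $\mathcal D$ and all tie-breaking rules. Our upper bounds also hold on infinite domains.

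A *batch* is a collection of queries submitted before any of them is answered. Define $\mathsf n_{q,r}$ like $\mathsf n_q$, with the calls grouped into at most $r$ batches.

**Additional notation.** We write $J_h(x,y)=\mathbf 1\{h(x)=y\}$. All unspecified constants are absolute.

## 3 Lower Bound and Analysis

Our main result is the following.

**Theorem 1.** *If $1\le q\le K/40$, $N\ge(40q)^4$, $\varepsilon\le1/(80q)$ and $\delta\le1/3$, then*
$$\mathsf n_q=\Omega\left(\frac Kq\cdot\frac{\log(N/\delta)}{\varepsilon^2}\right).$$

### 3.1 Overview of the ideas

**Levels of decoys.** Each input has $m\approx q$ secret pairs of labels, and its true label is chosen uniformly from their union. The hypotheses of *level* $i$ choose at random within the $i$-th pair. All levels are equally accurate and each call returns a single hypothesis, so a given level is likely to be missed.

**A planted hypothesis.** One further hypothesis uses the last pair and has an advantage of order $\varepsilon$. As long as the last level has not been returned, a guess falls in its pair with probability $O(1/K)$. Each round then yields only $O(m\varepsilon^2/K)$ information about the planted hypothesis.

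**Why the oracle does not help.** The planted hypothesis is returned only if it outscores all $M$ decoys of its own level. Designing such a query takes about $\log M$ units of information, and hence about $K\log M/(m\varepsilon^2)$ rounds.

### 3.2 The hard instance

Fix $2\le m\le K/4$, $\varepsilon\le1/(8m)$, and sizes $M_1,\dots,M_m$. Put $\theta=4m\varepsilon\le1/2$ and $\mathcal X=\{1,\dots,|\mathcal X|\}$. A *slot* is a pair $(i,b)\in[m]\times\{0,1\}$. Independently for each $x$, do the following.

1. Draw a uniformly random injection $\pi_x$ from slots to labels. The labels $\pi_x(i,0),\pi_x(i,1)$ form the *pair of level $i$* at $x$. Define
$$\mu_x^{i,b}(y)=(1-\varepsilon)\mathbf 1\{y=\pi_x(i,b)\}+\frac\varepsilon K,\qquad \mu_x^i=\tfrac12\big(\mu_x^{i,0}+\mu_x^{i,1}\big).$$
2. Draw an independent uniform slot $(i_x,b_x)$, and set the true label to $f(x)=\pi_x(i_x,b_x)$.
3. Draw a bit $b_x^\star$. If $i_x=m$, it equals $b_x$ with probability $(1+\theta)/2$. Otherwise it is a fair bit. Then draw $h^\star(x)\sim\mu_x^{m,b_x^\star}$.

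Let $\mu^i=\prod_x\mu^i_x$. The family $G_i$ of level-$i$ *decoys* consists of $M_i$ draws from $\mu^i$. Given $\pi$, all decoys are independent of each other and of steps 2 and 3. The instance is
$$\mathcal H=G_1\cup\dots\cup G_m\cup\{h^\star\},\qquad \mathcal D=\operatorname{Unif}\{(x,f(x)):x\in\mathcal X\}.$$

**Ties.** The oracle returns the lexicographically largest maximizer. This amounts to adding a sufficiently small positive multiple of $yK^{-x}$ to $w(x,y)$. We may therefore assume that every query is *generic*, meaning that it gives distinct functions distinct scores.

**Conventions.** We let $|\mathcal X|\to\infty$ with all other parameters fixed. Every $o(1)$ is uniform over learners. The inputs $x_1,\dots,x_n$ are independent of the instance and are distinct with probability $1-o(1)$. We fix distinct inputs and the learner's random seed, so that probabilities refer only to the instance. By truncation, we may assume that the learner respects its budgets on every sequence of answers.

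**The blind run.** In the *blind run*, the learner receives the true feedback, but its queries are answered by maximizing over $G_{<m}=G_1\cup\dots\cup G_{m-1}$. We say that *level $m$ is hidden* if every query $w$ of the blind run satisfies
$$\max_{g\in G_m}w(g)\le\max_{g\in G_{<m}}w(g).$$

### 3.3 Proof of Theorem 1

We use two lemmas, both proved in Appendix A. The first says that the blind run fails to learn.

**Lemma 1.** *With probability $1-o(1)$, the output $\hat h$ of the blind run satisfies $\operatorname{acc}(\hat h)<\operatorname{acc}(h^\star)-\varepsilon$.*

The second says that, after the blind run, $h^\star$ still resembles a fresh decoy.

**Lemma 2.** *Let $\mathcal T$ consist of $\pi$, all the decoys, and the feedback bits of the blind run. Let $\nu$ be the conditional law of $h^\star$ given $\mathcal T$. There is a $\mathcal T$-measurable $I\ge0$ with $\mathbb E I\le64nm\varepsilon^2/K$ such that, for all $A\subseteq\mathcal Y^{\mathcal X}$,*
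$$\nu(A)^2\le e^{I}\mu^m(A)\qquad\text{and}\qquad\mu^m(A)^2\le e^{2I}\nu(A).$$

Together they reduce both of our lower bounds to hiding the last level.

**Proposition 1.** *Let $\delta\le1/3$, $M=M_m\ge(40q)^2$, and*
$$n\le\frac{K\ln(M/\delta)}{3840\,m\varepsilon^2}.$$
*Consider a learner with $n$ rounds and at most $q$ calls. Suppose that, for every seed and all distinct inputs, level $m$ is hidden with probability at least $0.9$. If $|\mathcal X|$ is large enough, then on some instance the learner fails to be $\varepsilon$-optimal with probability greater than $\delta$.*

*Proof.* Let $A$ be the set of functions $h$ such that $w(h)>\max_{g\in G_m}w(g)$ for some query $w$ of the blind run. If level $m$ is hidden and $h^\star\notin A$, then each blind answer is also the maximizer over $\mathcal H$. In that case the actual run equals the blind run.

Given $\pi$, the blind queries are independent of $G_m$. For a fixed query, a fresh draw from $\mu^m$ strictly beats $M$ other draws with probability at most $1/(M+1)$. Hence $\mathbb E\mu^m(A)\le q/M$.

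Put $\bar I=64nm\varepsilon^2/K$. By Markov's inequality and a union bound, the following $\mathcal T$-measurable event has probability at least $0.7$:
$$\text{level $m$ is hidden},\qquad \mu^m(A)\le\frac{10q}M\le\frac1{4\sqrt M},\qquad I\le10\bar I. \tag{1}$$
The bound on $n$ says that $60\bar I\le\ln M+\ln(1/\delta)$, so one of two cases applies.

- If $20\bar I\le\ln M$, then on (1) Lemma 2 gives $\nu(A)^2\le\sqrt M/(4\sqrt M)=1/4$. The runs agree with probability at least $0.35$.
- If $40\bar I\le\ln(1/\delta)$, then on (1) Lemma 2 gives $\nu(A^c)\ge(159/160)^2\sqrt\delta$. The runs agree with probability at least $0.68\sqrt\delta$.

Both numbers exceed $\delta$. By Lemma 1, the actual run fails whenever the runs agree, apart from an event of probability $o(1)$. Averaging over the seed and the inputs loses another $o(1)$. The failure probability on a random instance thus exceeds $\delta$, and so it does on some fixed instance. ∎

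*Proof of Theorem 1.* Take $m=10q$ and $M_i=\lceil\sqrt N\rceil$ for all $i$. Then $M_m\ge(40q)^2$ and $|\mathcal H|\le1+20q\sqrt N\le N$.

Consider the run whose queries are answered over $G_1\cup\dots\cup G_m$. Say that a level *wins* a query if its best score strictly exceeds that of every other level. At most $q$ levels ever win. This run depends only on $f$ and on the union of the levels, and the law of $(f,G_1,\dots,G_m)$ is invariant under permutations of the levels. Therefore level $m$ wins some query with probability at most $q/m=0.1$.

If it wins none, this run is the blind run and level $m$ is hidden. Proposition 1 now gives
$$\mathsf n_q\ge\frac{K\ln(N/\delta)}{76800\,q\varepsilon^2}.\qquad∎$$

## 4 A Matching Algorithm

**Theorem 2.** *For $1\le q\le K$ and $\delta\le1/3$, Algorithm 1 makes at most $q$ oracle calls and returns an $\varepsilon$-optimal member of $\mathcal H$ with probability at least $1-\delta$. Its sample complexity is*
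$$O\left(\Big(Kq^2+\frac K{q\varepsilon^2}\Big)\log\frac N\delta\right).$$

For a list $h_1,\dots,h_T$, possibly with repetitions, let $c_t=\sum_{j\le t}J_{h_j}$. Let $\widehat{\mathbb E}$ denote the average over the labeled sample collected in Phase 1.

> **Algorithm 1: Greedy exploration**
>
> Set $T=q-1$ and $s=\lceil q^2\ln(4N/\delta)\rceil$. Take $n_2$ from Lemma 4 with $\gamma=20/q$.
>
> **Phase 1.** Guess uniformly for $8Ks$ rounds, and keep the first $s$ correctly guessed examples (abort if there are fewer). For $t=1,\dots,T$, call the oracle to find
> $$h_t\in\arg\max_{h\in\mathcal H}\widehat{\mathbb E}\left[\frac{J_h}{1+c_{t-1}}\right].$$
>
> **Phase 2.** For $n_2$ rounds, guess label $y$ on input $x$ with probability
> $$P(y\mid x)=\frac{1+c_T(x,y)}{K+T}.$$
> With one more call, return the maximizer over $h\in\mathcal H$ of $\sum_t\mathbf 1\{h(x_t)=\hat y_t=y_t\}/P(\hat y_t\mid x_t)$, where the sum is over Phase 2.

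The two phases and the logarithmic potential used below come from Erez et al. (2024). Weights inversely proportional to counts appear in Erez et al. (2026), where they drive multiplicative updates. The greedy step is known in social choice as sequential proportional approval voting (see Skowron, 2018).

The quantity that controls the variance in Phase 2 is
$$V_t=\max_{h\in\mathcal H}\widehat{\mathbb E}\left[\frac{J_h}{1+c_t}\right].$$
The next two lemmas are proved in Appendix B. The first avoids the factor $\log T$ that a harmonic-sum argument would lose.

**Lemma 3.** *The greedy list satisfies $V_T\le20/(T+1)$.*

**Lemma 4.** *Let $\gamma>0$, and let a list of $T$ hypotheses be chosen in any way from $s\ge(4/\gamma)\ln(4N^{T+1}/\delta)$ independent labeled examples. For a suitable*
$$n_2=O\big((K+T)(\gamma/\varepsilon^2+1/\varepsilon)\log(N/\delta)\big),$$
*the probability that $V_T\le\gamma$ and the output of Phase 2 is not $\varepsilon$-optimal is at most $\delta/2$.*

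*Proof of Theorem 2.* A uniform guess is correct with probability $1/K$, independently of the example. The retained examples are therefore independent draws from $\mathcal D$. By a Chernoff bound, the algorithm aborts with probability at most $e^{-s}\le\delta/4$.

Now apply Lemmas 3 and 4 with $\gamma=20/q$. The stated sample bound follows from $K+T\le2K$ and $2/\varepsilon\le q+1/(q\varepsilon^2)$. ∎

**Corollary 1.** *Let $K\ge2$, $q\ge1$ and $\bar q=\min\{q,K\}$. If $N\ge(40\bar q)^4$, $\varepsilon\le\bar q^{-3/2}/80$ and $\delta\le1/100$, then*
$$\mathsf n_q=\Theta\left(\Big(1+\frac Kq\Big)\frac{\log(N/\delta)}{\varepsilon^2}\right).$$

*Proof.* The upper bound is Theorem 2 with $\bar q$ calls. For $q\le K/40$, the lower bound is Theorem 1. For larger $q$, use the class of all binary functions on $d=\lfloor\log_2N\rfloor$ points. Even with full information, it requires $\Omega((d+\log(1/\delta))/\varepsilon^2)$ examples when $\varepsilon,\delta<1/64$ (Anthony and Bartlett, 1999, Theorem 5.2). ∎

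We do not determine the exact tradeoff for $\varepsilon\gg\bar q^{-3/2}$.

## 5 Extension to Parallel Oracle Calls

For large classes, a whole batch is worth no more than a constant number of single calls.

**Theorem 3.** *There is a constant $C$ with the following property. Let $1\le r\le\min\{q,K/8\}$, $\varepsilon\le1/(16r)$ and $\delta\le1/3$. If $\ln N\ge Cr^2\ln^2(K/\varepsilon)\ln(2q)$, then*
$$\mathsf n_{q,r}=\Omega\left(\frac Kr\cdot\frac{\log(N/\delta)}{\varepsilon^2}\right).$$

When $\varepsilon\le r^{-3/2}$, Algorithm 1 matches this bound with one call per batch.

Symmetry no longer suffices for the proof, because a large batch could return every level. We make the earlier levels larger, so that they overfit more. Set
$$L=\ln N,\qquad B=\ln\frac K\varepsilon,\qquad u=\frac L{64m},\qquad L_i=\frac L4+16u(m-i),\qquad M_i=\lceil e^{L_i}\rceil. \tag{2}$$
Let $\mathcal F_i$ consist of the entire labeling $f$, together with the pairs and decoys of the levels below $i$. The following lemma, proved in Appendix C, places no restriction on the magnitudes or signs of the weights.

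**Lemma 5.** *Assume (2) and $|\mathcal X|\ge L$. For all $i<j\le m$ and every generic query $w$ determined by $\mathcal F_i$,*
$$\Pr\Big[\max_{g\in G_j}w(g)\ge\max_{g\in G_i}w(g)\ \Big|\ \mathcal F_i\Big]\le6e^{-\tau},\qquad\text{where }\tau=\frac L{(192mB)^2}.$$

*Proof of Theorem 3.* Take $m=r+1$ and the sizes in (2). For large $C$ we have
$$|\mathcal H|\le1+2m\sqrt N\le N,\qquad M_m\ge N^{1/4}\ge(40q)^2,\qquad 6qre^{-\tau}\le0.1.$$

Consider the run in which batch $i$ is answered over $G_1\cup\dots\cup G_i$. The queries of batch $i$ are determined by $\mathcal F_i$. By Lemma 5 and a union bound, with probability at least $0.9$, for every $i$ and every query in batch $i$, level $i$ outscores all later levels. On this event the run equals the blind run, and level $m$ is hidden. Proposition 1 completes the proof. ∎

The requirement that $\log N$ be roughly $r^2$ is necessary. In the next statement, $\widetilde O$ hides factors polynomial in $\log k$ and $\log\log N$.

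**Theorem 4.** *Let $\delta=1/3$ and $2\le k\le K$. There is a proper learner that makes $\operatorname{poly}(k,\log N)$ calls in $\widetilde O(\sqrt k\,\log^{1/4}N)$ batches and has sample complexity $\widetilde O((Kk^2+K/(k\varepsilon^2))\log N)$.*

The proof is in Appendix D. If $\log N=r^{2-\alpha}$ for a fixed $\alpha\in(0,1)$, then $r$ batches allow $k=r^{1+\alpha/2-o(1)}$. Taking $K$ and $1/\varepsilon$ to be sufficiently large powers of $r$, this beats the bound of Theorem 3 by a polynomial factor. So the factor $r^2$ in that theorem cannot be replaced by a smaller power. The exact tradeoff below this threshold is not settled here.

## Appendix A: Proofs for Section 3

*Proof of Lemma 1.* The events $h^\star(x)=f(x)$ are independent across $x$. Each has probability at least
$$(1-\varepsilon)\frac{1+\theta}{2m}\ge\frac1{2m}+2\varepsilon-\frac{3\varepsilon}{4m}\ge\frac1{2m}+1.5\varepsilon.$$
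By Hoeffding's inequality, $\operatorname{acc}(h^\star)\ge1/(2m)+1.3\varepsilon$ with probability $1-o(1)$.

Next condition on $\pi$, the decoys, and $f(x_1),\dots,f(x_n)$. These determine $\hat h$. The remaining labels are independent, and each agrees with $\hat h$ with probability at most $1/(2m)$. Since $n/|\mathcal X|=o(1)$, Hoeffding's inequality gives $\operatorname{acc}(\hat h)\le1/(2m)+0.2\varepsilon$ with probability $1-o(1)$. ∎

*Proof of Lemma 2.* Given $\pi$ and the decoys, the triples $(i_x,b_x,b_x^\star)$ are independent across $x$. A sequence of feedback bits determines all the guesses of the blind run. Conditioning on that sequence therefore imposes one separate condition on each of the distinct inputs $x_t$.

It follows that the conditional law $P^\star$ of $(b_x^\star)_x$ given $\mathcal T$ is a product measure. Write $P^\star(b_x^\star=0)=(1+\beta_x)/2$, and put $I=\sum_x\beta_x^2$.

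*The biases.* By the symmetry between the two slots of level $m$, we have $\beta_x=0$ unless $x=x_t$ for some $t$ and $\hat y_t$ lies in the level-$m$ pair at $x_t$. In that case there are two possibilities.

- If the guess is correct, the true slot is known, and $|\beta_x|=\theta$.
- If it is wrong, the true slot is uniform over the other $2m-1$ slots. Exactly one of them has level $m$, so $|\beta_x|=\theta/(2m-1)$.

*Their expected size.* Condition on the pairs and decoys of the levels below $m$, and on $f(x_1),\dots,f(x_{t-1})$. This determines $\hat y_t$. The level-$m$ pair at $x_t$ is a uniform pair from $K-2m+2\ge K/2$ unused labels, so it contains $\hat y_t$ with probability at most $4/K$. When it does, the guess is correct with probability $1/(2m)$. Thus
$$\mathbb E\beta_{x_t}^2\le\frac4K\left(\frac{\theta^2}{2m}+\frac{2m-1}{2m}\cdot\frac{\theta^2}{(2m-1)^2}\right)=\frac{4\theta^2}{K(2m-1)}\le\frac{64m\varepsilon^2}K.$$
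Summing over $t$ gives the bound on $\mathbb E I$.

*Change of measure.* Let $U$ be the uniform law on bit vectors. Since $\beta_x^2\le1/4$,
$$\mathbb E_U\Big(\frac{dP^\star}{dU}\Big)^2=\prod_x(1+\beta_x^2)\le e^I,\qquad \mathbb E_{P^\star}\Big(\frac{dU}{dP^\star}\Big)^2=\prod_x\frac1{1-\beta_x^2}\le e^{2I}.$$
For a bit vector $a$, let $\psi(a)\in[0,1]$ be the probability of $A$ under $\prod_x\mu_x^{m,a_x}$. Then $\nu(A)=\mathbb E_{P^\star}\psi$ and $\mu^m(A)=\mathbb E_U\psi$. Both claims follow from the Cauchy–Schwarz inequality and $\psi^2\le\psi$. ∎

## Appendix B: Proofs for Section 4

*Proof of Lemma 3.* The sequence $V_t$ is nonincreasing and at most $1$. We may assume $T\ge2$ and $V_T\ge1/T$, since the claim is immediate otherwise. Define
$$\Delta_t=\widehat{\mathbb E}\ln\frac{1+c_T}{1+c_t}.$$
The greedy choice and the inequality $\ln(1+z)\ge z/2$ on $[0,1]$ give
$$\Delta_t-\Delta_{t+1}=\widehat{\mathbb E}\ln\Big(1+\frac{J_{h_{t+1}}}{1+c_t}\Big)\ge\frac{V_t}2. \tag{3}$$
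By Jensen's inequality,
$$e^{\Delta_t}\le1+\sum_{j=t+1}^T\widehat{\mathbb E}\frac{J_{h_j}}{1+c_t}\le1+TV_t\le2TV_t.$$
Combining the two bounds yields
$$e^{-\Delta_{t+1}}\ge e^{-\Delta_t}(1+\Delta_t-\Delta_{t+1})\ge e^{-\Delta_t}+\frac1{4T}.$$
Hence $\Delta_{t_0}\le\ln12$ for $t_0=\lfloor T/2\rfloor\ge T/3$. Summing (3) over $t_0\le t<T$ gives $TV_T/4\le\ln12$. So $V_T\le10/T\le20/(T+1)$. ∎

*Proof of Lemma 4.* As $h$ and the list vary, there are at most $N^{T+1}$ functions $\varphi=J_h/(1+c_T)$, all with values in $[0,1]$. If $\mathbb E_{\mathcal D}\varphi>2\gamma$, the multiplicative Chernoff bound gives $\Pr[\widehat{\mathbb E}\varphi\le\gamma]\le e^{-s\gamma/4}$. Thus, outside an event of probability $\delta/4$, the condition $V_T\le\gamma$ implies
$$\mathbb E_{\mathcal D}\big[J_h/(1+c_T)\big]\le2\gamma\qquad\text{for all }h\in\mathcal H.$$

Condition on a list with this property. The Phase 2 estimator $\mathbf 1\{h(x)=\hat y=y\}/P(\hat y\mid x)$ lies in $[0,K+T]$, has mean $\operatorname{acc}(h)$, and has second moment at most $2(K+T)\gamma$. By Bernstein's inequality and a union bound, the stated $n_2$ makes all the empirical means accurate to $\varepsilon/2$, except with probability $\delta/4$. Their maximizer is then $\varepsilon$-optimal. ∎

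## Appendix C: Proof of Lemma 5

We locate the best score of each level by exponential tilting. All probabilities are conditional on $\mathcal F_i$. Under this conditioning:

- the maps $\pi_x$ are independent;
- for each $x$, the labels assigned to the slots of levels $i,\dots,m$ are exchangeable;
- given $\pi$, the decoys of these levels are still independent draws from their respective laws.

Note that $B\ge2$ and $\tau=u^2/(9B^2L)\le u$. We may assume $\tau\ge1$, since otherwise the claim is trivial.

**Step 1: choosing the tilt.** Shift $w$ so that $\max_yw(x,y)=0$ for every $x$. This does not affect comparisons between scores. For $\lambda\ge0$ and $l\in\{i,j\}$, define
$$v_x^{l,b}=\sum_y\mu_x^{l,b}(y)e^{\lambda w(x,y)},\qquad Z_x^l=\tfrac12\big(v_x^{l,0}+v_x^{l,1}\big),\qquad\Lambda_l=\sum_x\ln Z_x^l.$$
Every $v_x^{l,b}$ and $Z_x^l$ lies in $[e^{-B},1]$. Also define
$$\tilde\mu_x(y)=\frac{\mu_x^i(y)e^{\lambda w(x,y)}}{Z_x^i},\qquad D_x=\mathrm{KL}(\tilde\mu_x\,\|\,\mu_x^i)\in[0,B],\qquad D=\sum_xD_x.$$

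The expectation $\mathbb E D$ is continuous in $\lambda$ and vanishes at $\lambda=0$. As $\lambda\to\infty$, genericity makes each $\tilde\mu_x$ converge to a point mass. Since $\mu_x^i(y)\le1/2$ for all $y$, the limit of $\mathbb E D$ is at least $|\mathcal X|\ln2>L/2$. We can therefore fix $\lambda$, depending only on $\mathcal F_i$, such that
$$\mathbb E D=L_i-8u\le L/2.$$

**Step 2: the two levels have nearly equal normalizers.** Put $z_x=\ln(v_x^{i,0}/v_x^{i,1})\in[-B,B]$. View $\mu_x^i$ as first drawing a fair bit $b$ and then a label from $\mu_x^{i,b}$. Tilting this joint law by $e^{\lambda w(x,y)}$ gives a law at divergence $D_x$ from it, under which $b=0$ has probability $\frac12(1+\tanh(z_x/2))$. Data processing and Pinsker's inequality give
$$D_x\ge\tfrac12\tanh^2(z_x/2)\ge\frac{z_x^2}{2B^2}\tanh^2(B/2)\ge\frac{z_x^2}{4B^2}.$$
The middle inequality uses concavity of $\tanh$ on $[0,\infty)$.

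The ratio $Z_x^j/Z_x^i$ lies between the two ratios $v_x^{j,b}/v_x^{i,b}$. By exchangeability, the logarithm of each of these has the same law as $z_x$. Hence
$$\mathbb E\ln^2(Z_x^j/Z_x^i)\le2\,\mathbb E z_x^2\le8B^2\,\mathbb E D_x.$$
Exchangeability also gives $\mathbb E\ln(Z_x^j/Z_x^i)=0$.

Thus $\Lambda_j-\Lambda_i$ is a sum of independent centered terms bounded by $B$, with total variance at most $4B^2L$. The same is true of $D-\mathbb E D$, because $\operatorname{Var}D_x\le B\,\mathbb E D_x$. Bernstein's inequality shows that, except with probability $3e^{-\tau}$,
$$\Lambda_j\le\Lambda_i+u\qquad\text{and}\qquad L_i-9u\le D\le L_i-7u. \tag{4}$$
Fix a $\pi$ satisfying (4).

**Step 3: level $i$ attains a high score.** We use the inequality
$$z^2e^z\le(2+B)(ze^z-e^z+1)\qquad(z\le B). \tag{5}$$
For $z\le0$, it follows from $ze^z-e^z+1=\int_z^0|t|e^t\,dt\ge z^2e^z/2$. For $z\ge0$, it follows because the function
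$$(2+z)(z-1+e^{-z})-z^2=z-2+(2+z)e^{-z}$$
vanishes at $0$ and is nondecreasing.

Let $\tilde\mu=\prod_x\tilde\mu_x$, and let
$$\ell(g)=\ln\frac{\tilde\mu(g)}{\mu^i(g)}=\lambda w(g)-\Lambda_i.$$
Under $\tilde\mu$, this is a sum of independent terms, and its mean is $D$. Apply (5) with $z=\ln(\tilde\mu_x(y)/\mu_x^i(y))$ and average over $y\sim\mu_x^i$. This shows that the term at $x$ has second moment at most $(2+B)D_x$ under $\tilde\mu$. So $\operatorname{Var}_{\tilde\mu}\ell\le2BL\le u^2/2$.

By Chebyshev's inequality, the set $E=\{g:|\ell(g)-D|\le u\}$ has $\tilde\mu(E)\ge1/2$. Consequently
$$\mu^i(E)\ge\tfrac12e^{-D-u}\ge\tfrac12e^{-L_i+6u}.$$
The family $G_i$ therefore meets $E$, except with probability $\exp(-e^{6u}/2)\le e^{-\tau}$. When it does,
$$\max_{g\in G_i}\lambda w(g)\ge\Lambda_i+L_i-10u.$$

**Step 4: level $j$ does not.** Since $j>i$,
$$\mathbb E\Big[\sum_{g\in G_j}e^{\lambda w(g)}\ \Big|\ \pi\Big]=M_je^{\Lambda_j}\le2e^{\Lambda_i+L_i-15u}.$$
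By Markov's inequality, except with probability $2e^{-4u}\le2e^{-\tau}$,
$$\max_{g\in G_j}\lambda w(g)<\Lambda_i+L_i-11u.$$
This is below the score found in Step 3. The exceptional probabilities sum to at most $6e^{-\tau}$. ∎

## Appendix D: Proof of Theorem 4

We combine Gaussian smoothing with acceleration, following Duchi et al. (2012). We need the following consequence of Proposition 4 of Schmidt et al. (2011).

*Let $F$ be $p$-strongly convex and $\Gamma$-smooth on Euclidean space, with minimizer $w^\star$ over a closed convex set. Run the accelerated projected gradient method from a feasible $w_0$, with gradient errors of norm at most $\zeta$. Then its iterates satisfy*
$$\sqrt{F(w_t)-F(w^\star)}\le\big(1-\sqrt{p/\Gamma}\big)^{t/2}\sqrt{2(F(w_0)-F(w^\star))}+t\zeta\sqrt{2/p}. \tag{6}$$

**Lemma 6.** *Let $U$ index a subset of $s$ labeled examples, and let $1\le a\le s$ and $\rho\in(0,1/2)$. Suppose that every $h\in\mathcal H$ is correct on at most $2a$ examples of $U$. Using $\operatorname{poly}(s,\log N,\log(1/\rho))$ calls in*
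$$O\big(\sqrt{s/a}\,\log^{1/4}N\cdot\log(2+s\log N)\big)$$
*batches, one can find $\lceil(8s/a)\ln(2s/\rho)\rceil$ hypotheses with the following property. With probability at least $1-\rho$, every $h\in\mathcal H$ is correct on at most $a$ of the examples of $U$ that all these hypotheses misclassify.*

*Proof.* Regard $J_h$ as a vector in $\{0,1\}^U$, of Euclidean norm at most $R=\sqrt{2a}$. For a standard Gaussian vector $\xi$, define
$$\sigma(w)=\max_{h\in\mathcal H}\langle w,J_h\rangle,\qquad\bar\sigma(w)=\mathbb E\,\sigma(w+\kappa\xi),\qquad\kappa=\frac a{4R\sqrt{2\ln N}}.$$
Jensen's inequality gives $\bar\sigma\ge\sigma$, and the Gaussian maximal inequality gives $\bar\sigma(0)\le a/4$. The gradient $\nabla\bar\sigma(w)$ is the expectation of $J_h$, where $h$ is the oracle's answer to the weights $w+\kappa\xi$.

We also have $\nabla\bar\sigma(w)=\kappa^{-1}\mathbb E[\sigma(w+\kappa\xi)\xi]$. Since $\sigma$ is $R$-Lipschitz, this shows that $\bar\sigma$ is $\beta$-smooth with $\beta=R/\kappa=8\sqrt{2\ln N}$.

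Put $p=a/(2s)$, and let $w^\star$ minimize
$$F(w)=\bar\sigma(w)+\tfrac p2\|w-\mathbf 1\|^2\qquad\text{over }w\ge0.$$
Then $0\le\sigma(w^\star)\le F(w^\star)\le F(0)\le a/2$. So every hypothesis is correct on at most $a$ examples $e$ with $w_e^\star>1/2$. It remains to cover all the examples with $w_e^\star\le1/2$. For these, the optimality condition $\partial_eF(w^\star)\ge0$ gives $\partial_e\bar\sigma(w^\star)\ge p/2$.

Start from $w_0=0$. By (6) and strong convexity, $t=O(\sqrt{\beta/p}\log(s\beta/p))$ iterations yield
$$\|w_t-w^\star\|\le\frac p{4\beta},$$
for some $\zeta$ that is inverse polynomial in $s$ and $\beta$. Each gradient is estimated by averaging one batch of $O(s\zeta^{-2}\log(st/\rho))$ oracle answers. By Hoeffding's inequality, all the gradient errors are at most $\zeta$ with probability at least $1-\rho/2$.

Smoothness now gives $\partial_e\bar\sigma(w_t)\ge p/4=a/(8s)$ whenever $w_e^\star\le1/2$. In one last batch, draw the stated number of independent answers to $w_t+\kappa\xi$. Each such example is misclassified by all of them with probability at most $\rho/(2s)$. A union bound finishes the proof. ∎

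*Proof of Theorem 4.* Rounding down, assume $k=2^d$ with $d\ge1$. Collect $s$ labeled examples as in Algorithm 1, with $s$ chosen below. Set $\rho=1/(12d)$ and $\ell=\lceil8\ln(2s/\rho)\rceil$, and let $U_0$ index the whole sample.

For $j=1,\dots,d$, apply Lemma 6 to $U_{j-1}$ with $a=s2^{-j}$, padding the resulting list to length $2^j\ell$. Let $U_j\subseteq U_{j-1}$ index the examples misclassified by every member of this list. With probability at least $11/12$, for all $j$, every hypothesis is correct on at most $s2^{-j}$ examples of $U_j$.

Concatenate the lists, taking $k2^{-j}$ copies of the $j$-th. The total length is $T=dk\ell$, and $c_T\ge k2^{-j}$ on $U_{j-1}\setminus U_j$. Therefore
$$V_T\le\sum_{j=1}^d2^{-(j-1)}\cdot\frac{2^j}k+2^{-d}=\frac{2d+1}k.$$

Apply Lemma 4 with $\gamma=(2d+1)/k$. Since $T$ depends only logarithmically on $s$, its requirement is met by some $s=\widetilde O(k^2\log N)$ with $s\ge\max\{k,3\}$. As $K+T=\widetilde O(K)$, the sample bound follows as in Theorem 2. The numbers of batches form a geometric sum, with total $\widetilde O(\sqrt k\log^{1/4}N)$. Data collection, list construction and Lemma 4 fail with total probability at most $1/12+1/12+1/6=1/3$. ∎
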